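\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\rout}{\rho_{\mathrm{out}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Ort}{O}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Stable Characterization Theorem for Equivariant Networks\\ with Point-wise and Block-wise Activations}
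\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point-wise activations are equivariant for very few representations. Pacini, Dong, Lepri and Santin characterized these representations under four restrictions: exact equivariance, finite dimension, real coefficients, and scalar activations. We prove a theorem that lifts all four at once. If a continuous non-degenerate activation intertwines a well-conditioned operator with a second operator up to an error $\delta$, then the pair lies within $O(\delta)$ of a pair of monomial operators that it intertwines exactly. The rate is optimal and the constant does not depend on the number of neurons, which may be infinite. The case $\delta=0$ classifies complex-valued layers and adds a family that is missing from the known real classification. For compact groups, we show that a small equivariance error can always be removed by a small change of coordinates, and we prove an analogue for the mean squared error on Gaussian inputs. As a consequence, rotation-equivariant layers with real point-wise activations incur an error that no width and no orthonormal basis can make small.
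\end{abstract}

\section{Introduction}\label{sec:intro}

An equivariant network alternates equivariant affine maps with equivariant activations. Representation theory describes the affine maps completely, so the activations decide which feature spaces can be used. Building on \citet{wood}, Theorem~1 of \citet{pacini} answers this question for continuous non-affine functions $f:\R\to\R$ applied to each coordinate of $\R^n$. An invertible matrix commutes with such an activation only if it is monomial, with non-zero entries in a subgroup of $\R^*$ determined by $f$.

Those authors name two limitations of their theorem: it needs exact equivariance, and it needs finite dimension. They also leave complex-valued networks and non-scalar activations for future work. The first limitation is the most serious, because discretized models are typically only approximately equivariant \citep{cohen}. An exact classification leaves open whether very wide layers admit almost equivariant representations that are far from monomial. A compactness argument at fixed width cannot decide this, since it gives no control on how the constants depend on the width.

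In this paper we show that no such representations exist. We work with signals on an arbitrary compact space, with real or complex vector values, and we let the input and the output transform differently. We bound the distance from an exact monomial symmetry by a constant times the equivariance error, and the constant is independent of the underlying space.

Our results have their own limits. The worst-case error is taken over a whole ball of signals, so oversampled layers, which need to be equivariant only on a band-limited subspace, are not covered. The constants in Theorems~\ref{th:main} and~\ref{th:compact} depend on the activation in a non-explicit way. For non-scalar activations, we do not claim that our non-degeneracy condition is necessary.

Our contributions are the following:
(i) a dimension-free characterization of approximate symmetries with the optimal linear rate, which contains the theorem of \citet{pacini} as its exact, finite, real, scalar case;
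(ii) the full list of maximal activation--representation pairs over $\R$ and $\CC$, in finite and infinite dimension;
(iii) two stability theorems for representations of compact groups, one in the worst case and one on average; and
(iv) lower bounds on the equivariance error for rotations that hold at every width.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the notation. The theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:implications} specializes them to concrete activations, Section~\ref{sec:use} applies them to rotations, and Section~\ref{sec:concl} lists open questions. The theorems are proved in the Appendix.

\section{Related Work}\label{sec:related}

The closest results are the exact characterizations of \citet{wood} and \citet{pacini}. \citet{godfrey} allow different matrices before and after a real scalar activation and compute the resulting \emph{intertwiner groups}. We adopt their two-operator viewpoint. \citet{bokman} and \citet{shahverdi} study when an equivariant network must be equivariant layer by layer. \citet{gibson} and \citet{aiello} describe piecewise linear equivariant maps for finite and compact groups respectively, and \citet{shayestehfar} grades equivariant layers by Hermite degree. All these structural results concern exact equivariance in finite dimension. On the approximate side, group averaging turns an almost equivariant map into a nearby equivariant one \citep{berndt}, but the average of a point-wise activation need not be point-wise.

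In functional analysis, stability is known for operators that almost preserve one specific structure, such as the product \citep{johnson}, disjointness \citep{dolinar,araujo}, or the lattice operations \citep{oikhberg}. We borrow from this literature the strategy of representing each row of an operator by a measure and locating a dominant atom. Our activation, however, is an arbitrary non-degenerate continuous map, with no smoothness or algebraic identity available. Testing equivariance on inputs with disjoint supports goes back to \citet{wood}.

The averaging iteration behind Theorem~\ref{th:compact} adapts the method of \citet{gkr} and \citet{kazhdan}. Theorem~\ref{th:gauss} uses Hermite expansions of activations as in \citet{daniely}, and a rounding of orthogonal matrices similar to that of \citet{zhai}. Its conclusion, which allows a few extra coordinates, is modelled on the flexible stability theorem of \citet{becker} for discrete amenable groups. Our proof uses majority voting, as theirs does.

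\section{Preliminaries}\label{sec:prelim}

\subsection{Signals, Representations and Monomial Operators}

Let $\K$ be $\R$ or $\CC$, and let $E$ and $F$ be non-zero finite-dimensional inner product spaces over $\K$. We write $\BB(r)$ for the closed ball of radius $r$ around $0$ in $E$. Let $X$ be a non-empty compact Hausdorff space, whose points we call \emph{sites}. A \emph{signal} is an element of the space $\cC(X,E)$ of continuous maps $X\to E$, with the supremum norm $\|\cdot\|$. Taking $X=\{1,\dots,n\}$ and $E=\R$ gives $\R^n$, and taking a sphere for $X$ gives spherical signals.

Operators are bounded and $\K$-linear, and $\|\cdot\|$ also denotes their norm. Representations are strongly continuous. Integrals over a compact group refer to its Haar probability measure.

Given a homeomorphism $\varphi$ of $X$ and a continuous map $t:X\to\GL(E)$, the \emph{monomial operator} with \emph{weight} $t$ is
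\[
(M_{t,\varphi}u)(x)=t(x)\,u(\varphi(x)).
\]
On $\R^n$ these operators are the monomial matrices.

For $K\ge1$, an invertible operator $A$ is \emph{$K$-conditioned} if $\|A\|\le K$ and $\|A^{-1}\|\le K$. When $X$ is finite, we also call $A$ $K$-conditioned if these bounds hold with respect to the Euclidean norm $\|u\|_2=(\sum_x|u(x)|^2)^{1/2}$. Thus orthogonal and unitary matrices of every size are $1$-conditioned.

\subsection{Activations and Equivariance Defect}

A continuous map $f:E\to F$ induces the activation $\tilde f:\cC(X,E)\to\cC(X,F)$ given by $\tilde f(u)=f\circ u$. It is \emph{point-wise} if $E=F=\K$, and \emph{block-wise} in general. For operators $A$ on $\cC(X,E)$ and $B$ on $\cC(X,F)$, the \emph{defect} at radius $R$ is
\[
\delta_R(A,B)=\sup_{\|u\|\le R}\|\tilde f(Au)-B\tilde f(u)\|.
\]
The symmetries of a single site form the group
\[
\Gamma_f=\{(t,s)\in\GL(E)\times\GL(F): f\circ t=s\circ f\}.
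\]
We call $(M_{t,\varphi},M_{s,\varphi})$ a \emph{$\Gamma_f$-monomial pair} if $(t(x),s(x))\in\Gamma_f$ for all $x$. Such a pair has zero defect at every radius.

The failure of $f$ to be affine is measured by
\[
D(v,v')=f(v+v')-f(v)-f(v')+f(0).
\]
Suppose that $\|u\|,\|u'\|\le R$ and that at each site one of $u,u'$ vanishes. Then $\tilde f(u+u')-\tilde f(u)-\tilde f(u')+\tilde f(0)=0$, and applying $B$ gives
\begin{equation}\label{eq:four}
|D(Au(x),Au'(x))|\le4\,\delta_R(A,B)\qquad\text{for all }x\in X.
\end{equation}

\section{Main Result}\label{sec:main}

We first extend the assumption that $f$ is not affine to vector-valued maps.

\begin{definition}\label{def:nondeg}
A continuous map $f:E\to F$ is \emph{non-degenerate} if
\begin{enumerate}
\item the vectors $f(v)-f(0)$ span $F$, and
\item there are no non-zero $\K$-subspaces $U,U'$ with $U+U'=E$ such that $D$ vanishes on $U\times U'$. The sum need not be direct.
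\end{enumerate}
\end{definition}

For $E=F=\K$ the only choice is $U=U'=\K$. In that case $f$ is non-degenerate exactly when it is not $\R$-affine.

\begin{theorem}\label{th:main}
Let $f:E\to F$ be non-degenerate and let $K\ge1$. There are constants $R,\varepsilon,C>0$, depending only on $f$ and $K$, with the following property. Let $X$ be any compact Hausdorff space, $A$ a $K$-conditioned operator on $\cC(X,E)$, and $B$ any operator on $\cC(X,F)$. If $\delta_R(A,B)\le\varepsilon$, then there is a $\Gamma_f$-monomial pair such that
\[
\|A-M_{t,\varphi}\|+\|B-M_{s,\varphi}\|\le C\,\delta_R(A,B).
\]
If $E=F$ and $A=B$, one can take $t=s$.
\end{theorem}

Every invertible operator is $K$-conditioned for some $K$. Hence, \emph{for invertible $A$, the identity $\tilde f\circ A=B\circ\tilde f$ holds if and only if $(A,B)$ is a $\Gamma_f$-monomial pair.}

The linear rate is optimal. Indeed, if $f$ is locally Lipschitz, then perturbing a $\Gamma_f$-monomial pair by $\eta\le 1$ creates a defect $O(\eta)$, so defect and distance are comparable. Some conditioning is needed: for $f=\tanh$ we have $\Gamma_f=\{\pm(1,1)\}$, while $A=B=\eta I$ has defect at most $\eta(R+1)$. For point-wise activations non-degeneracy is needed too, because an $\R$-affine function commutes with every real matrix whose rows sum to $1$.

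Theorem~\ref{th:main} corrects one group element at a time, and the corrected operators need not form a representation. For compact groups, a single change of coordinates corrects all elements together.

\begin{theorem}\label{th:compact}
Let $f$ be non-degenerate and let $K\ge1$. There are $R,\varepsilon,C>0$, depending only on $f$ and $K$, with the following property. Let $\rin$ and $\rout$ be representations of a compact group $G$ on $\cC(X,E)$ and $\cC(X,F)$. Assume that every $\rin(g)$ is $K$-conditioned and that
\[
\delta:=\sup_{g\in G}\delta_R(\rin(g),\rout(g))\le\varepsilon.
\]
Then there are invertible operators $S_{\rm in}$ and $S_{\rm out}$, within $C\delta$ of the identity, such that
\[
\big(S_{\rm in}\rin(g)S_{\rm in}^{-1},\ S_{\rm out}\rout(g)S_{\rm out}^{-1}\big)
\]
is a $\Gamma_f$-monomial pair for every $g$. In particular, $S_{\rm out}^{-1}\circ\tilde f\circ S_{\rm in}$ is exactly equivariant. If $\rin=\rout$, one can take $S_{\rm in}=S_{\rm out}$.
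\end{theorem}

Equivariance is often tested on random inputs instead of worst-case ones. Let $f:\R\to\R$ be Borel and square integrable for the standard Gaussian measure; continuity is not needed here. Write $f=\sum_kc_kh_k$ in the orthonormal Hermite basis, and put
\[
\kappa=\sum_{k\ge2}c_k^2,\qquad \kappa_{\rm ev}=\sum_{k\ge2\text{ even}}c_k^2 .
\]
Thus $\kappa$ is the squared distance from $f$ to the affine functions. For representations $\rin,\rout$ of a compact group on $\R^n$ and a standard Gaussian vector $z$, define
\[
\err(g)=\mathbb E\,\|\tilde f(\rin(g)z)-\rout(g)\tilde f(z)\|_2^2,\qquad \overline{\err}=\int_G\err(g)\,dg .
\]
We write $\|\cdot\|_{\HS}$ for the unnormalized Hilbert--Schmidt norm.

\begin{theorem}\label{th:gauss}
Let $G$ be compact, let $\rin$ be orthogonal, and assume $\kappa>0$. Put $C_0=5600$. There are $N\ge n$ and a signed permutation representation $\pi$ of $G$ on $\R^N$ such that, for all $g\in G$,
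\[
N-n\le\frac{C_0}{\kappa}\,\overline{\err},\qquad
\|(\rin(g)\oplus I_{N-n})-\pi(g)\|_{\HS}^2\le\frac{C_0}{\kappa}\big(\err(g)+\overline{\err}\big).
\]
If $\rout=\rin$ and $\kappa_{\rm ev}>0$, as for ReLU, the same holds for a permutation representation $\pi$, with $\kappa_{\rm ev}$ in place of $\kappa$.
\end{theorem}

\section{Implications for Concrete Activations}\label{sec:implications}

\subsection{Real and Complex Point-wise Activations}

Let $E=F=\K$. Following \citet{pacini}, let $\cM(\cF)$ be the group of invertible operators on $\cC(X,\K)$ that commute with $\tilde f$ for all $f$ in a family $\cF$. Let $\cF(\cM)$ be the family of continuous $f$ such that $\tilde f$ commutes with a group $\cM$. A pair $(\cF,\cM)$ is \emph{maximal} if $\cM=\cM(\cF)$ and $\cF=\cF(\cM)$. For a subgroup $T\le\K^*$, let $\cM_T$ be the group of monomial operators with $T$-valued weight, and let $\cF_T$ be the family of continuous $f$ with $f(tv)=tf(v)$ for all $t\in T$ and $v\in\K$. We write $\UU$ for the unit circle and $\UU_k$ for the $k$-th roots of unity.

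\begin{corollary}\label{cor:dual}
For every $X$, the maximal pairs in which $\cF$ contains a function that is not $\R$-affine are exactly the pairs $(\cF_T,\cM_T)$, where $T$ is a proper closed subgroup of $\K^*$. With $b>1$, $k\ge1$, $\theta\in\R$ and $q\in\CC$, $|q|>1$, these subgroups are
\begin{align*}
\K=\R:&\qquad \{1\},\quad\{\pm1\},\quad\R_{>0},\quad b^{\Z},\quad\pm b^{\Z},\quad(-b)^{\Z};\\
\K=\CC:&\qquad \UU_k,\quad\UU_k\,q^{\Z},\quad\UU_k\,e^{(1+\mathrm i\theta)\R},\quad\UU,\quad\UU\,b^{\Z}.
\end{align*}
\end{corollary}

\begin{proof}
Suppose that $\cF$ contains a non-affine function. Theorem~\ref{th:main} shows that $\cM(\cF)$ consists of monomial operators. Hence $\cM(\cF)=\cM_T$, where $T$ is the group of all $t\in\K^*$ with $f(tv)=tf(v)$ for every $f\in\cF$ and $v\in\K$. This group is closed, and it is proper because $\cF_{\K^*}$ contains only linear functions. Clearly $\cF(\cM_T)=\cF_T$.

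Conversely, let $T$ be proper and closed, and let $d$ be an invariant metric inducing the topology of $\K^*$. Put $f(v)=v\min\{1,d(v,T)\}$ and $f(0)=0$. Then $f\in\cF_T$, and its zero set is $T\cup\{0\}$. If $f$ were $\R$-linear, then $f(v)\in\R v$ for all $v$ would make it a multiple of the identity, and $f(1)=0$ would give $f=0$. So $f$ is not affine. Moreover, $f(t)=tf(1)$ with $t\ne0$ forces $t\in T$. Thus $\cM(\cF_T)=\cM_T$.

It remains to list the subgroups. The group of moduli $|T|$ is closed, so it is $\{1\}$, $b^{\Z}$ or $\R_{>0}$. The group $T\cap\UU$ is $\UU_k$ or $\UU$. In the first two cases, $T$ is generated by $T\cap\UU$ and at most one element of modulus $b$. In the third case, $T$ is generated by $T\cap\UU$ and a one-parameter subgroup that maps onto $\R_{>0}$. This gives both lists.
\end{proof}

For finite $X$, the first five real families are those of \citet[Theorem~1]{pacini}. The sixth does not appear there and has to be added. For example, $f(v)=|v|\sin(\pi\log_b|v|)$ satisfies $f(tv)=tf(v)$, with $t\ne0$, exactly for $t\in(-b)^{\Z}$.

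\subsection{Norm and Gated Activations}

Common block-wise activations are norm activations \citep{worrall}, squashing \citep{sabour} and gates \citep{weiler}. Here $\K=\R$.

\begin{corollary}\label{cor:block}
Theorems~\ref{th:main} and~\ref{th:compact} apply to:
\begin{enumerate}
\item every continuous map $f(v)=h(|v|)v$ on $\R^d$, $d\ge2$, with $h$ non-constant on $(0,\infty)$;
\item the gate $f:\R^d\times\R\to\R^d$, $f(v,\tau)=\sigma(\tau)v$, where $\sigma$ is the logistic function.
\end{enumerate}
\end{corollary}

\begin{proof}
The spanning condition is clear. Suppose that $D$ vanishes on $U\times U'$ as in Definition~\ref{def:nondeg}. In the first case, choose linearly independent $v\in U$ and $v'\in U'$. Then $D(v,v')=0$ gives $h(|v|)=h(|v+v'|)=h(|v'|)$. Rescaling $v$ and $v'$ shows that $h$ is constant.

In the second case, the mixed derivative of $f$ along $(v,\tau)\in U$ and $(v',\tau')\in U'$ vanishes everywhere. At the point $(w,\theta)$ it equals $\sigma''(\theta)\tau\tau'w+\sigma'(\theta)(\tau v'+\tau'v)$. So $\tau\tau'=0$ and $\tau v'+\tau'v=0$. By symmetry we may assume that $U$ contains a vector with $\tau\ne0$, and then $U'=0$.
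\end{proof}

\section{Practical Use Cases}\label{sec:use}

\subsection{Rotation Equivariance in the Worst Case}

\citet{pacini} show that a connected compact group acts trivially on an exactly equivariant real layer of finite width. They suggest that complex coefficients may ease this restriction. The next result shows that they help for planar rotations but not for rotations of space, even if a small error is tolerated.

\begin{corollary}\label{cor:connected}
In Theorem~\ref{th:compact}, let $G$ be connected and $X$ finite. Then $\rin$ is isomorphic to a direct sum of $|X|$ representations on $E$. In particular, $\rin$ is trivial if $E=\K=\R$, and also if $E=\K=\CC$ and $G=\SO(d)$ with $d\ge3$.
\end{corollary}

\begin{proof}
The operators $S_{\rm in}\rin(g)S_{\rm in}^{-1}$ are monomial, and their permutation of $X$ is locally constant in $g$. So they fix every site, and their weight at each site is a representation on $E$. Finally, $\R^*$ has no non-trivial compact connected subgroup, and $\SO(d)$ is perfect for $d\ge3$.
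\end{proof}

By contrast, $\SO(2)\cong\UU$ acts non-trivially on $\CC^n$ by scalars and commutes with all of $\cF_{\UU}$. For real orthogonal representations the error threshold can be made explicit.

\begin{corollary}\label{cor:gap}
Let $\rho:G\to\Ort(n)$ be a non-trivial representation of a connected compact group. There is $g\in G$ such that, for every continuous $f:\R\to\R$, every matrix $B$ and every $R>0$,
\[
\delta_R(\rho(g),B)\ge\tfrac14\max\{|D(v,v')|:|v|,|v'|\le R/\sqrt2\}.
\]
For ReLU the right-hand side is at least $R/(4\sqrt2)$.
\end{corollary}

\begin{proof}
Let $\beta(g)=\max_i\sum_{j\ne i}|\rho(g)_{ij}|$. The image of $\rho$ contains a non-trivial one-parameter group of rotations, so some $\rho(g)$ has the eigenvalue $\mathrm i$. Gershgorin's theorem gives $\beta(g)\ge1$ for this $g$. By connectedness, some other $g$ has $\beta(g)=1/\sqrt2$. A row $i$ attaining this value is a unit vector, so $|\rho(g)_{ii}|\ge1/\sqrt2$. Now apply \eqref{eq:four} at the site $i$, with $u$ supported on $i$ and $u'$ supported off $i$. For ReLU, use $D(v,-v)=-|v|$.
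\end{proof}

\subsection{Rotation Equivariance on Average}

On random inputs, each dimension on which the group acts costs a fixed amount of error.

\begin{corollary}\label{cor:mean}
In Theorem~\ref{th:gauss}, let $G$ be connected, and let $m$ be the codimension of the space of $\rin$-invariant vectors. Then $\overline{\err}\ge\kappa m/C_0$.
\end{corollary}

\begin{proof}
The representation $\pi$ is trivial because $G$ is connected. Integrate the second inequality of Theorem~\ref{th:gauss} and use $\int\|\rin(g)-I\|_{\HS}^2\,dg=2n-2\int\operatorname{tr}\rin(g)\,dg=2m$.
\end{proof}

The order in $m$ is sharp. If $\rin=\rout$ rotates $m/2$ coordinate planes and fixes the other coordinates, then $\overline{\err}\le4m\sum_kc_k^2$.

\section{Conclusions and Future Directions}\label{sec:concl}

The monomial structure of equivariant layers survives small errors, infinite dimension, complex coefficients and vector-valued activations, uniformly in the width. Three questions remain open. The first is to describe the symmetries of degenerate block-wise activations, which can mix different sites. The second is to find the optimal trade-off between error and oversampling for band-limited layers. The third is to extend Theorem~\ref{th:gauss} to block-wise activations.

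\appendix
\section{Appendix}

In Sections~\ref{app:tools}--\ref{app:compact}, $f$ is non-degenerate. The constants hidden in $O(\cdot)$, and the meaning of ``small'', depend only on $f$ and $K$.

\subsection{Convex Sets, Measures and Matrix Groups}\label{app:tools}

A \emph{disc} is a non-empty compact convex set $Z\subseteq E$ with $\lambda Z\subseteq Z$ for all $\lambda\in\K$, $|\lambda|\le1$. Its \emph{radius} is $\max_{v\in Z}|v|$, and $\R Z$ is a $\K$-subspace. By Blaschke's selection theorem, the discs inside a fixed ball form a compact space in the Hausdorff metric. Comparing support functions shows that, for $r_2>r_1$,
\begin{equation}\label{eq:cancel}
Z+\BB(r_1)\supseteq\BB(r_2)\quad\Longrightarrow\quad Z\supseteq\BB(r_2-r_1).
\end{equation}

By the Riesz representation theorem, a bounded linear map $\cC(X,E)\to E$ is integration against a regular $\End(E)$-valued Borel measure $\mu$ of finite variation. We write $\mu(u)$ for the integral. By Lusin's theorem, a Borel function $u$ with $|u|\le R$ is, almost everywhere for any given finite regular measure, the limit of a sequence of continuous functions with the same bound. The total variation of a real or complex measure is at most four times the supremum of its moduli on Borel sets.

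Let $\cA$ be the algebra $\End(E)\times\End(F)$. To prove the last sentences of Theorems~\ref{th:main} and~\ref{th:compact}, let $\cA$ instead be the diagonal subalgebra $\{(a,a)\}$. All arguments below apply to both choices. Put $\Gamma=\Gamma_f\cap\cA$, a closed subgroup of the units of $\cA$. By the closed subgroup theorem, $\Gamma$ is an embedded submanifold with Lie algebra $\mathfrak g=\{\xi\in\cA:\exp(\R\xi)\subseteq\Gamma\}$, and $\log\gamma\in\mathfrak g$ for all $\gamma\in\Gamma$ near $1$. By the tubular neighbourhood theorem, there is a smooth retraction $\Pi$ of an open neighbourhood of $\Gamma$ in $\cA$ onto $\Gamma$.

\subsection{The Splitting Lemma}

We first fix a radius $r$ depending only on $f$. Regard $E$ as a real space, and consider the homogeneous second-order differential operators with constant real coefficients. Those that annihilate the distribution $f$ on the interior of $\BB(r)$ form a finite-dimensional space. This space decreases with $r$, so it is eventually constant. We can therefore choose $r>0$ such that:
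\begin{itemize}
\item[(R1)] if $\partial_h\partial_{h'}f=0$ on the interior of $\BB(r)$, then $\partial_h\partial_{h'}f=0$ on $E$;
\item[(R2)] there are $v_1,\dots,v_\ell\in\BB(r)$ such that the vectors $f(v_j)-f(0)$ form a basis of $F$.
\end{itemize}

\begin{lemma}\label{lem:split}
For every $L\ge4r$ there are $\eta_1,C_1>0$ with the following property. Let $Z,Z'\subseteq\BB(L)$ be discs with $Z+Z'\supseteq\BB(4r)$, and suppose that $|D|\le\eta\le\eta_1$ on $Z\times Z'$. Then all points $v$ of one of the two discs satisfy
\[
|v|\le C_1\eta\qquad\text{and}\qquad|f(v)-f(0)|\le C_1\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $W,W'$ be non-zero discs with $W+W'\supseteq\BB(2r)$. We claim that $D$ does not vanish identically on $W\times W'$. Suppose it does. Take $v,h\in\frac12W$ and $v',h'\in\frac12W'$, and put $w=v+v'$. Then
\begin{multline*}
f(w+h+h')-f(w+h)-f(w+h')+f(w)\\
=D(v+h,v'+h')-D(v+h,v')-D(v,v'+h')+D(v,v')=0 .
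\end{multline*}
Every $w\in\BB(r)$ arises in this way. Replace $h,h'$ by $\tau h,\tau h'$, divide by $\tau^2$ and let $\tau\to0$. This gives $\partial_h\partial_{h'}f=0$ on the interior of $\BB(r)$. By (R1) and bilinearity, the same holds on $E$ for all $h\in\R W$ and $h'\in\R W'$. For smooth $f$ we have $D(h,h')=\int_0^1\!\int_0^1\partial_h\partial_{h'}f(\alpha h+\beta h')\,d\alpha\,d\beta$. Applying this to mollifications of $f$ shows that $D$ vanishes on $\R W\times\R W'$, contrary to non-degeneracy.

The pairs of discs $W,W'\subseteq\BB(L)$ with radii at least $r$ and $W+W'\supseteq\BB(2r)$ form a compact family. On it, $\max_{W\times W'}|D|$ is continuous and positive. Hence there is $c>0$ such that
\begin{equation}\label{eq:c}
\max_{W\times W'}|D|\ge c\qquad\text{for all such pairs.}
\end{equation}

\emph{Step 2.} Put $\eta_1=c/2$. By \eqref{eq:c}, one of the given discs has radius less than $r$. Since $D$ is symmetric, we may assume it is $Z'$. Then $Z\supseteq\BB(3r)$ by \eqref{eq:cancel}. Fix $0\ne v\in Z'$ and let $k=\lceil r/|v|\rceil$, so that $r\le k|v|\le2r$. Let $W'=\{\lambda rv/|v|:|\lambda|\le1\}$. For $w\in\BB(2r)$ and $w'\in W'$, the vector $h=w'/k$ lies in $Z'$, and
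\[
D(w,w')=\sum_{j=0}^{k-1}\big(D(w+jh,h)-D(jh,h)\big).
\]
All first arguments on the right lie in $\BB(3r)\subseteq Z$. Applying \eqref{eq:c} to $(\BB(2r),W')$ gives $c\le2k\eta\le4r\eta/|v|$. So $|v|\le4r\eta/c$.

Finally, let $\omega$ be the maximum of $|f-f(0)|$ on $\BB(2r)$. The identity
\[
f(kv)-f(0)-k\big(f(v)-f(0)\big)=\sum_{j=0}^{k-1}D(jv,v)
\]
gives $|f(v)-f(0)|\le\eta+\omega/k\le\eta+\omega|v|/r\le(1+4\omega/c)\eta$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

We first treat a single site, then a single row, and finally assemble the rows.

\begin{lemma}\label{lem:site}
The set $Q=\{(t,s)\in\Gamma:\|t^{\pm1}\|\le3K\}$ is compact. Moreover, there are $R_2,\eta_2,C_2>0$ with the following property. If $(a,b)\in\cA$, $\|a^{\pm1}\|\le2K$, and $|f(av)-bf(v)|\le\eta\le\eta_2$ on $\BB(R_2)$, then some element of $\Gamma$ lies within $C_2\eta$ of $(a,b)$.
\end{lemma}

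\begin{proof}
Consider a sequence $(a_k,b_k)\in\cA$ such that $a_k^{\pm1}$ are bounded and $f\circ a_k-b_k\circ f\to0$ pointwise. By (R2) the $b_k$ are bounded. So a subsequence converges to some $(t,s)$ with $t$ invertible and $f\circ t=s\circ f$. The image of $s$ contains $f(E)$, which spans $F$. Hence $s$ is invertible and $(t,s)\in\Gamma$. In particular, $Q$ is compact.

Suppose the second claim fails. Then there are $(a_k,b_k)\in\cA$ with $\|a_k^{\pm1}\|\le2K$ and numbers $0\le\epsilon_k\le1/k$ such that $|f(a_kv)-b_kf(v)|\le\epsilon_k$ on $\BB(k)$, while every element of $\Gamma$ is farther than $k\epsilon_k$ from $(a_k,b_k)$. Passing to a subsequence, we may assume $(a_k,b_k)\to(t,s)\in\Gamma$.

Let $\mathfrak m$ be a real linear complement of $\mathfrak g$ in $\cA$. The map $(\gamma,\xi)\mapsto\gamma(1+\xi)$ from $\Gamma\times\mathfrak m$ to $\cA$ is a local diffeomorphism at $((t,s),0)$. So for large $k$,
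\[
a_k=t_k(1+p_k),\qquad b_k=s_k(1+q_k),
\]
where $(t_k,s_k)\to(t,s)$ in $\Gamma$ and $(p_k,q_k)\to0$ in $\mathfrak m$. Put $\lambda_k=\|(p_k,q_k)\|$. The distance from $(a_k,b_k)$ to $(t_k,s_k)$ is $O(\lambda_k)$ and exceeds $k\epsilon_k$. Hence $\lambda_k>0$ and $\epsilon_k/\lambda_k\to0$. We may assume that $(p_k,q_k)/\lambda_k$ converges to a unit vector $(p,q)\in\mathfrak m$. Since
\[
f(a_kv)-b_kf(v)=s_k\big(f(v+p_kv)-f(v)-q_kf(v)\big),
\]
we find that $(f\circ(1+p_k)-f)/\lambda_k\to qf$ locally uniformly.

For a test function $\psi$, a change of variables shows that $a\mapsto\int f(av)\psi(v)\,dv$ is smooth on $\GL(E)$. Therefore the same quotients converge, as distributions, to $L_pf:=\frac{d}{d\tau}\big|_{\tau=0}f\circ\exp(\tau p)$. Thus $L_pf=qf$, and in the sense of distributions
\[
\frac{d}{d\tau}\Big(\exp(-\tau q)\,f\circ\exp(\tau p)\Big)=\exp(-\tau q)\,(L_pf-qf)\circ\exp(\tau p)=0 .
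\]
So $(\exp\tau p,\exp\tau q)\in\Gamma$ for all $\tau$. This means $(p,q)\in\mathfrak g\cap\mathfrak m=0$, a contradiction.
\end{proof}

Now let $A$ and $B$ be as in Theorem~\ref{th:main}. Put
\[
R_1=4rK,\qquad L=4rK^2,\qquad R=\max\{R_1,R_2\},\qquad\delta=\delta_R(A,B).
\]
For $x\in X$, let $\mu_x$ and $\nu_x$ be the measures representing $u\mapsto Au(x)$ and $w\mapsto Bw(x)$. Lusin's theorem and dominated convergence give
\begin{equation}\label{eq:borel}
|f(\mu_x(u))-\nu_x(f\circ u)|\le\delta\qquad\text{for all Borel }u\text{ with }|u|\le R .
\end{equation}
Hence \eqref{eq:four} also holds for Borel functions.

Both kinds of conditioning give $\|\mu_x(\{y\})\|\le K$ for all $y$. They also give, for $x\in X$ and $v\in E$, a signal $u$ with
\begin{equation}\label{eq:preimage}
Au(x)=v,\qquad\|u\|\le K|v|,\qquad|\mu_x(1_Yu)|\le K^2|v|\ \text{ for all Borel }Y .
\end{equation}
Indeed, take $u=A^{-1}(\psi v)$ with $\psi:X\to[0,1]$ continuous and $\psi(x)=1$, choosing $\psi=1_{\{x\}}$ when $X$ is finite. In the Euclidean case, use $\|u\|\le\|u\|_2$ and $\|1_Yu\|_2\le\|u\|_2\le K|v|$. Given $x'\ne x$, we can also arrange that $Au(x')=0$.

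\begin{lemma}\label{lem:row}
If $\delta$ is small, then for each $x\in X$ there are $y\in X$ and $(a,b)\in\cA$ such that $\|a^{\pm1}\|\le2K$ and
\[
|Au(x)-a\,u(y)|=O(\delta)\|u\|,\qquad|Bw(x)-b\,w(y)|=O(\delta)\|w\|,\qquad|f(av)-bf(v)|=O(\delta)
\]
for all $u\in\cC(X,E)$, $w\in\cC(X,F)$ and $v\in\BB(R)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_x$ and $\nu=\nu_x$. For a Borel set $Y$, let $Z(Y)$ be the closure of
\[
\{\mu(u):u\text{ Borel},\ |u|\le R_1,\ u=0\text{ off }Y\}.
\]
This is a disc, and $Z(Y\cup Y')\subseteq Z(Y)+Z(Y')$. Put $\eta=4C_1\delta$, and assume $4\delta\le\eta_1$ and $\eta\le r$. Call $Y$ \emph{light} if $|v|\le\eta$ and $|f(v)-f(0)|\le\eta$ for all $v\in Z(Y)$.

For every Borel set $Y$, one of $Y$ and $X\setminus Y$ is light. To see this, consider the discs $Z(Y)\cap\BB(L)$ and $Z(X\setminus Y)\cap\BB(L)$. Their sum contains $\BB(4r)$ by \eqref{eq:preimage}, and $|D|\le4\delta$ on their product by \eqref{eq:four}. Lemma~\ref{lem:split} gives the two required bounds on one of them. As $\eta<L$, convexity shows that intersecting with $\BB(L)$ removed nothing from that disc.

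Three light sets cannot cover $X$, because $Z(X)\supseteq\BB(4r)$ and $3\eta<4r$. So the union of two light sets is light, since otherwise its complement would be. It follows that no finite family of light sets covers $X$. By compactness, some point $y$ has no light open neighbourhood. Every compact subset of $X\setminus\{y\}$ is then light. By inner regularity of $\mu$ and continuity of $f$, the set $X\setminus\{y\}$ is light as well.

Put $a=\mu(\{y\})$ and $b=\nu(\{y\})$, so that $(a,b)\in\cA$ and $\|a\|\le K$. The first estimate holds because $X\setminus\{y\}$ is light. By \eqref{eq:cancel}, we have $a\BB(R_1)=Z(\{y\})\supseteq\BB(3r)$. Hence $a$ is invertible and $\|a^{-1}\|\le2K$.

Next let $Y\subseteq X\setminus\{y\}$ be Borel, and let $v_j$ be as in (R2). Applying \eqref{eq:borel} to $u=1_Yv_j$ and to $0$ gives
\[
|\nu(Y)(f(v_j)-f(0))|\le|f(\mu(u))-f(0)|+2\delta\le\eta+2\delta .
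\]
So $\|\nu(Y)\|=O(\delta)$ for all such $Y$. Considering each matrix entry, we see that $\nu$ has total variation $O(\delta)$ on $X\setminus\{y\}$. This gives the second estimate. The third follows from this bound and from \eqref{eq:borel} with $u=1_{\{y\}}v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Denote the data given by Lemma~\ref{lem:row} at $x$ by $\varphi(x)$ and $(a_x,b_x)$. Let $\theta=O(\delta)$ satisfy $|Au(x)-a_xu(\varphi(x))|\le\theta\|u\|$ for all $x$ and $u$. We may assume $\theta<1/(4K)$.

\emph{The map $\varphi$ is continuous.} Let $V$ be an open neighbourhood of $\varphi(x_0)$. Choose a signal $u$ that vanishes off $V$ and has $\|u\|=|u(\varphi(x_0))|=1$. Then $|Au(x_0)|\ge1/(2K)-\theta>\theta$. So $|Au(x)|>\theta$ for $x$ near $x_0$, which forces $\varphi(x)\in V$.

\emph{It is injective.} Suppose that $\varphi(x)=\varphi(x')=y$ with $x\ne x'$. Take $u$ as in \eqref{eq:preimage}, with $|v|=1$ and $Au(x')=0$. The row at $x'$ gives $|u(y)|\le2K^2\theta$. The row at $x$ then gives $1\le4K^3\theta+K\theta$, which is false for small $\delta$.

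\emph{It is surjective.} For finite $X$ this follows from injectivity. Otherwise $\|A^{-1}\|\le K$. If the closed set $\varphi(X)$ were proper, some signal $u$ of norm $1$ would vanish on it. Then $\|Au\|\le\theta<1/K$, which is impossible. Hence $\varphi$ is a homeomorphism.

\emph{Choice of the weights.} By Lemma~\ref{lem:site}, there is $\gamma_x\in\Gamma$ within $O(\delta)$ of $(a_x,b_x)$, and $\gamma_x\in Q$ for small $\delta$. These elements need not depend continuously on $x$. Consider instead $\zeta(x)=(\mu_x(X),\nu_x(X))\in\cA$, which records the action of $A$ and $B$ on constant signals. It is continuous in $x$, and it lies within $O(\delta)$ of $\gamma_x$ by Lemma~\ref{lem:row}. The retraction $\Pi$ is defined and Lipschitz on a fixed neighbourhood of the compact set $Q$, and it fixes $\gamma_x$. So for small $\delta$,
\[
(t(x),s(x))=\Pi(\zeta(x))
\]
is continuous, takes values in $\Gamma$, and lies within $O(\delta)$ of $(a_x,b_x)$. The first two estimates of Lemma~\ref{lem:row} now give the theorem.
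\end{proof}

\subsection{Proof of the Theorem for Compact Groups}\label{app:compact}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
Let $\rho=\rin\oplus\rout$ act on $\cC(X,E\oplus F)$, and view $\cA$ as an algebra of block-diagonal maps of $E\oplus F$. The proof of Theorem~\ref{th:main} yields monomial operators $\pi(g)=M_{\gamma_g,\varphi_g}$ with $\Gamma$-valued weights of size $O(1)$, such that $\|\rho(g)-\pi(g)\|=O(\delta)$. In particular, $\|\rho(g)\|\le\Lambda$ for a constant $\Lambda$ depending only on $f$ and $K$. The map $(g,x)\mapsto(\rho(g)u)(x)$ is continuous for each signal $u$. So the two continuity arguments in that proof show that $\varphi_g(x)$ and $\gamma_g(x)$ are jointly continuous in $(g,x)$.

We describe one step of an iteration. Let $\rho$ be a block-diagonal representation with $\|\rho(g)\|\le2\Lambda$. Let $\pi$ be a jointly continuous family of monomial operators with $\Gamma$-valued weights, and suppose that $\|\rho(g)-\pi(g)\|\le\eta$ for all $g$, with $\eta$ small. Then $\|\pi(g)^{\pm1}\|=O(1)$ and
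\[
\pi(g)^{-1}\pi(gh)\pi(h)^{-1}=I+O(\eta).
\]
A monomial operator that moves a site is at distance at least $1$ from $I$. Hence $\varphi_{gh}=\varphi_h\circ\varphi_g$, and in particular $\varphi_g^{-1}=\varphi_{g^{-1}}$. The displayed operator is therefore multiplication by $\exp\xi(g,h)$, where $\xi(g,h):X\to\mathfrak g$ has size $O(\eta)$ and is jointly continuous in $(g,h,x)$. Define
\[
\bar\xi(g)=\int_G\xi(g,h)\,dh,\qquad S=\int_G\pi(h)\rho(h^{-1})\,dh=I+O(\eta),
\]
where the second integral is taken in the strong operator topology. By invariance of the Haar measure,
\begin{align*}
S\rho(g)&=\int_G\pi(gh)\rho(h^{-1})\,dh=\pi(g)\int_Ge^{\xi(g,h)}\pi(h)\rho(h^{-1})\,dh\\
&=\pi(g)\big(S+\bar\xi(g)\big)+O(\eta^2)=\pi(g)e^{\bar\xi(g)}S+O(\eta^2).
\end{align*}
Put $\rho'(g)=S\rho(g)S^{-1}$ and $\pi'(g)=\pi(g)e^{\bar\xi(g)}$. Since $\bar\xi(g)$ takes values in $\mathfrak g$, the family $\pi'$ has the same form as $\pi$, with the same maps $\varphi_g$. Moreover, $S$ is block-diagonal, $\|\rho'(g)-\rho(g)\|=O(\eta)$, and $\|\rho'(g)-\pi'(g)\|=O(\eta^2)$, which is at most $\eta/2$.

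For small $\delta$ we can repeat this step indefinitely, halving $\eta$ each time. The errors sum to $O(\delta)$, so the bound $2\Lambda$ is never exceeded. The products of the operators $S$ converge to an invertible operator $S_\infty=S_{\rm in}\oplus S_{\rm out}=I+O(\delta)$. The weights converge uniformly and have bounded inverses, so their limit is continuous and $\Gamma$-valued. Hence each $S_\infty\rho(g)S_\infty^{-1}$ is monomial with $\Gamma$-valued weight. If $\rin=\rout$ and $\cA$ is the diagonal algebra, the two blocks agree at every step.
\end{proof}

\subsection{Proof of the Theorem for Gaussian Inputs}

Let $\Sigma_n=\{\pm e_1,\dots,\pm e_n\}$ in the \emph{signed} case and $\Sigma_n=\{e_1,\dots,e_n\}$ in the \emph{unsigned} case. For $A\in\Ort(n)$, let $\Delta(A)$ be the minimum of $\|A-P\|_{\HS}^2$ over the matrices $P$ that permute $\Sigma_n$.

\begin{lemma}\label{lem:hermite}
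Let $A\in\Ort(n)$, let $B$ be a real $n\times n$ matrix, and put $\mathcal E=\mathbb E\|\tilde f(Az)-B\tilde f(z)\|_2^2$. In the signed case, $\kappa\Delta(A)\le4\mathcal E$. In the unsigned case with $B=A$, $\kappa_{\rm ev}\Delta(A)\le7\mathcal E$.
\end{lemma}

\begin{proof}
For unit vectors $a,a'$, the expectation of $h_k(\langle a,z\rangle)h_l(\langle a',z\rangle)$ is $\langle a,a'\rangle^k$ if $k=l$, and $0$ otherwise \citep[Theorem~3.9]{janson}. So different degrees are orthogonal. Dropping degree $0$ gives
\[
\mathcal E\ge\sum_{k\ge1}c_k^2\sum_i\mathcal E_{ik},\qquad
\mathcal E_{ik}=1-2\sum_jB_{ij}A_{ij}^k+\sum_jB_{ij}^2\ \ge\ 1-\sum_jA_{ij}^{2k}\ \ge\ 0 .
\]
In the signed case, let $m_i=\max_j|A_{ij}|$. For $k\ge2$ we have $\mathcal E_{ik}\ge1-m_i^2$, so $\mathcal E\ge\kappa\sum_i(1-m_i^2)$. The rows with $m_i>1/\sqrt2$ attain their maxima in distinct columns. Extend this matching to a signed permutation matrix $P$ with $P_{ij}A_{ij}\ge0$ for all $i,j$. A matched row contributes $2(1-m_i)$ to $\|A-P\|_{\HS}^2$, and any other row at most $2$. In both cases the contribution is at most $4(1-m_i^2)$.

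In the unsigned case, let $m_i=\max\{0,\max_jA_{ij}\}$. For even $k\ge2$ we have $\mathcal E_{ik}=2-2\sum_jA_{ij}^{k+1}\ge2(1-m_i)$, so $\mathcal E\ge2\kappa_{\rm ev}\sum_i(1-m_i)$. Match the rows with $m_i>1/\sqrt2$ as before, and extend to a permutation matrix. A matched row contributes $2(1-m_i)$, and any other row at most $4\le14(1-m_i)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\rho:G\to\Ort(n)$ be a representation of a compact group. Put $\Delta_g=\Delta(\rho(g))$ and $\bar\Delta=\int\Delta_g\,dg$. There are $N$ with $n\le N\le n+100\bar\Delta$ and a representation $\pi$ on $\R^N$ permuting $\Sigma_N$ such that, for all $g$,
\[
\|(\rho(g)\oplus I_{N-n})-\pi(g)\|_{\HS}^2\le4\Delta_g+800\bar\Delta .
\]
\end{lemma}

\begin{proof}
For $v\in\R^n$, let $m(v)$ be the Haar measure of the set of $g$ with $\dist(v,\rho(g)\Sigma_n)<1/5$. The set $\Omega=\{v:m(v)>1/2\}$ is $G$-invariant. Any two points of $\Omega$ lie within $1/5$ of a common set $\rho(g)\Sigma_n$. So their distance is either less than $2/5$ or greater than $\sqrt2-2/5>1$. Hence $|v-v'|\le1$ is an equivalence relation on $\Omega$, and $G$ acts on the set $\mathcal Y$ of classes with open stabilizers. In the signed case, $v\mapsto-v$ induces an involution of $\mathcal Y$ that commutes with $G$. It has no fixed points, because $|v|>4/5$ on $\Omega$.

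If $w_1,w_2,\dots\in\Omega$ are pairwise inequivalent, each point of $\rho(g)\Sigma_n$ is within $1/5$ of at most one of them. Therefore
\begin{equation}\label{eq:pack}
\sum_jm(w_j)\le|\Sigma_n|,
\end{equation}
and $\mathcal Y$ is finite.

Let $P_g$ attain the minimum $\Delta_g$. Since $\sum_i|\rho(g)P_g^{-1}e_i-e_i|^2=\Delta_g$, at most $25\Delta_g$ of the vectors $e_i$ are at distance at least $1/5$ from $\rho(g)\Sigma_n$. With $p_i=1-m(e_i)$, integration gives $\sum_ip_i\le25\bar\Delta$. Let $\beta$ be the number of indices $i$ with $e_i\notin\Omega$. Each of them has $p_i\ge1/2$, so $\beta\le50\bar\Delta$.

Let $k$ be the number of classes that do not meet $\Sigma_n$, counted up to sign in the signed case. Distinct points of $\Sigma_n\cap\Omega$ are inequivalent, so \eqref{eq:pack} gives $\sum_{e_i\in\Omega}(1-p_i)+k/2\le n$. Thus
\[
k\le2\beta+2\sum_{e_i\in\Omega}p_i\le4\sum_ip_i\le100\bar\Delta .
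\]
Put $N=n+k$ and identify $\mathcal Y\sqcup(\Sigma_n\setminus\Omega)$ with $\Sigma_N$, respecting signs, as follows. A class that meets $\Sigma_n$ is identified with its point in $\Sigma_n$, and the other classes with the new coordinates. Let $G$ act on $\mathcal Y$ as above and trivially on $\Sigma_n\setminus\Omega$. This defines a continuous representation $\pi$.

We compare $\rho(g)\oplus I$ and $\pi(g)$ column by column. Each column contributes at most $4$. All but at most $2\beta+k$ columns have an index $i\le n$ with $e_i\in\Omega$ and $P_ge_i\in\Omega$. For such an index, either $|\rho(g)e_i-P_ge_i|\le1$, in which case $\pi(g)e_i=P_ge_i$, or $|\rho(g)e_i-P_ge_i|>1$. Either way the column contributes at most $4|\rho(g)e_i-P_ge_i|^2$. The total is at most $4\Delta_g+4(2\beta+k)\le4\Delta_g+800\bar\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Apply Lemma~\ref{lem:round} to $\rin$. Lemma~\ref{lem:hermite} gives $\Delta_g\le4\err(g)/\kappa$ in the signed case and $\Delta_g\le7\err(g)/\kappa_{\rm ev}$ in the unsigned case. Both claims follow with $C_0=7\cdot800$.
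\end{proof}

\end{document}
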